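\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\uG}{\widehat{\mathcal{G}}}
\newcommand{\Obj}{\mathsf{Obj}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}
\newcommand{\EEXP}{\mathsf{2EXPTIME}}
\newcommand{\NEEXP}{\mathsf{2NEXPTIME}}
\newcommand{\lab}[1]{\mathsf{#1}}

\title{The Exact Complexity of Careful Rational Synthesis\\ With Given, Infinite and Unknown Capacities}
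\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Careful rational synthesis asks for a Nash equilibrium of a turn-based game that meets a global specification and never depletes the common resources. Condurache, Dima, Jitaru, Oualhadj and Troquard proved that it is undecidable with two unbounded resources, and $\EEXP$-complete for LTL objectives when every resource has a given storage capacity. They left for future work the problem in which capacities have to be found.

We let each capacity be given, infinite, or finite but unknown. We determine the complexity for every number of infinite and unknown capacities, the number of given ones being unrestricted. For LTL objectives, the problem remains $\EEXP$-complete when one capacity is infinite and the others are given. It is $\NEEXP$-complete when one is unknown and the others are given, and the least suitable capacity can be triply exponential. For reachability and parity objectives these bounds are one exponential lower. As soon as two capacities are not given, the problem is undecidable, even if all capacities must be finite.
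\end{abstract}

\section{Introduction}

Robots that share a battery or a tank depend on each other's restraint. Their designer needs a joint plan that does its job, never exhausts the supplies, and gives no robot a reason to act differently. Often the designer must also decide how large the battery or the tank should be.

\medskip
Without resources, finding such a plan is the problem of rational synthesis~\cite{FKL10}. The agents play on a graph, their goals are written for instance in Linear-time Temporal Logic (LTL), and one looks for a Nash equilibrium that satisfies a specification. Its complexity is well understood~\cite{Umm08,FKL10,CFGR16}. Condurache, Dima, Oualhadj and Troquard~\cite{CDOT21} added one common resource and \emph{careful} agents, who deviate only if they can reach their goal without depleting it. A non-cooperative variant is studied in~\cite{CDOT23}. When each agent has a private energy level, rational verification is undecidable~\cite{BRB23}.

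\medskip
Our starting point is the work of Condurache, Dima, Jitaru, Oualhadj and Troquard~\cite{CDJOT22} on several common resources. They prove that careful synthesis is undecidable with two unbounded resources, two players and reachability objectives. They also prove that it is $\EEXP$-complete for LTL when every resource has a given capacity, above which production is lost. For a single unbounded resource, the bound they report for LTL is doubly exponential space. They propose to study models in which some quantities, such as the capacities, are left unspecified.

In zero-sum energy games a larger capacity never hurts, and the sufficient capacities can be computed for any number of resources~\cite{JLR13}. Equilibria behave differently. As observed in~\cite{CDJOT22}, a bound can create a solution by making a deviation unaffordable. In fact the existence of a solution can depend on the arithmetic of the capacity.

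\begin{example}\label{ex:odd}
The game of Figure~\ref{fig:odd} has one resource, initially at level $0$. Player~1 controls $a$ and $b$, and Player~2 controls $c$. Player~1 and the system want to reach $\bigcirc$, and Player~2 wants to reach $\Box$. A solution must enter $c$ at level exactly $0$, since at a higher level Player~2 can afford to go down.

If the capacity is infinite or even, the level is even in $a$ and $b$, hence odd in $c$, and there is no solution. If it is odd, Player~1 fills the store in $a$, drains it to $1$ in $b$, and enters $c$ at level $0$. So the suitable capacities are exactly the odd numbers.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\node (a) at (0,0) [draw,circle] {$a$};
\node (b) at (2,0) [draw,circle] {$b$};
\node (c) at (4,0) [draw,rectangle,minimum size=6mm] {$c$};
\node (o) at (6,0) {$\bigcirc$};
\node (s) at (4,-1.4) {$\Box$};
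\draw[->] (-0.9,0) -- (a);
\draw[->] (a) -- node[above] {$0$} (b);
\draw[->] (b) -- node[above] {$-1$} (c);
\draw[->] (c) -- node[above] {$0$} (o);
\draw[->] (c) -- node[right] {$-1$} (s);
\draw (a) edge[loop above] node {$+2$} (a);
\draw (b) edge[loop above] node {$-2$} (b);
\draw (o) edge[loop right] node {$0$} (o);
\draw (s) edge[loop right] node {$0$} (s);
\end{tikzpicture}
\caption{A game that has a solution exactly when the capacity is odd.}\label{fig:odd}
\end{figure}

We consider games with $u$ infinite capacities, $k$ finite capacities to be found, and any number of capacities given in binary. Our main result, Theorem~\ref{thm:main}, is that careful synthesis is complete for the classes in Table~\ref{tab:main}.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & reachability & parity & LTL\\ \hline
$k=0$, $u\le 1$ & $\EXP$ & $\EXP$ & $\EEXP$\\
$k=1$, $u=0$ & $\NEXP$ & $\NEXP$ & $\NEEXP$\\
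$u+k\ge 2$, $u\le 1$ & $\Sigma^0_1$ & $\Sigma^0_1$ & $\Sigma^0_1$\\
$u\ge 2$ & $\Sigma^0_1$ & $\Sigma^1_1$ & $\Sigma^1_1$
\end{tabular}
\caption{Careful synthesis with $u$ infinite, $k$ unknown, and any number of given capacities.}\label{tab:main}
\end{table}

The two theorems of~\cite{CDJOT22} are the LTL entry for $u=k=0$ and the undecidability of the last row. We strengthen both. In Section~\ref{sec:undec} we show that undecidability does not need unbounded storage: one reduction works for all capacities at once. In Section~\ref{sec:dec} we show that one capacity may be infinite without leaving $\EEXP$. This also lowers the bound for a single unbounded resource from doubly exponential space to doubly exponential time.

With one unknown capacity the problem is still decidable, but Section~\ref{sec:hard} shows that it is $\NEEXP$-hard for LTL, already with two players, one resource and costs in $\{-1,0,1\}$. Thus, unless $\EEXP=\NEEXP$, choosing the size of one battery is harder than LTL synthesis.

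This lower bound stores a certificate in the residues of a number. The idea goes back to~\cite{SM73}. It was used for parametric one-counter automata in~\cite{GHOW10} and, closest to our use, for timed automata with one parametric clock in~\cite{BO17}. In those models the parameter appears in updates or guards. A capacity appears in neither, and the arena receives no signal when the store overflows. We detect overflows by a parity check in the spirit of Example~\ref{ex:odd}.

\section{Games on finite graphs}

\subsection{Arenas, strategies and profiles}

An \emph{arena} has players $1,\dots,n$, a finite set of states partitioned among them, an initial state, a labelling of states by sets of atomic propositions, and an edge relation in which every state has a successor. Each edge has a \emph{cost} in $\Z^d$, written in binary, with one component for each of the $d$ resources. In our constructions, unspecified costs are zero. A \emph{sink} is a state whose only edge is a self-loop.

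A \emph{play} is an infinite path from the initial state, and a \emph{history} is a finite one. A \emph{strategy} of Player~$i$ chooses a successor after every history that ends in one of his states. A \emph{profile} consists of one strategy per player. It determines one play, its \emph{outcome}.

\subsection{Objectives and capacities}

\paragraph{Objectives}
A \emph{game} is an arena together with sets of plays $\Obj_1,\dots,\Obj_n$ and a global specification $\Obj$, all of one of the following kinds. A \emph{reachability} objective asks to visit a set of states. A \emph{parity} objective gives each state a priority, and asks that the least priority seen infinitely often be even. An \emph{LTL} objective is given by a formula built with Boolean connectives, $\X$ (next) and $\U$ (until). We write $\Diamond$ for ``eventually'' and $\Box$ for ``always''. A B\"uchi objective $\Box\Diamond f$ is both a parity and an LTL objective.

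\paragraph{Capacities}
Let $B\in(\N\cup\{\infty\})^d$. The vector of \emph{levels} starts at zero, and an edge of cost $w$ changes it from $c$ to $\min(c+w,B)$, componentwise. These are the weak upper bounds of~\cite{BFLMS08}. A path is \emph{safe under $B$} if no level ever becomes negative.

\subsection{Rational synthesis with unknown capacities}

As in~\cite{CDJOT22}, a profile is a \emph{solution under $B$} if
\begin{itemize}
\item its outcome is safe and belongs to $\Obj$, and
\item if its outcome is not in $\Obj_i$, then no change of Player~$i$'s strategy alone yields a safe outcome in $\Obj_i$.
\end{itemize}
We call $B$ \emph{suitable} if there is a solution under $B$.

An instance of $\CS(u,k)$ is a game in which $u$ capacities are declared infinite, $k$ are declared unknown, and the others are natural numbers given in binary. The question is whether the unknown capacities have values in $\N$ that make the whole vector suitable. Adding a resource with zero costs changes nothing, so lower bounds carry over to larger $u$ and $k$.

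\section{Undecidability}\label{sec:undec}

We first recall how a careful player enforces guards. We then simulate two-counter machines in such a way that an overflow blocks the simulation.

\subsection{Guarded programs}

A \emph{program} is a finite graph of locations, with an initial location and a distinguished location $f$. Each transition carries an \emph{update} $w\in\Z^d$ or a \emph{guard} $c_j\le g$ with $g\in\N$. In a \emph{run under $B$}, levels start at zero, updates act as costs do and must keep all levels nonnegative, and guards must hold when they are crossed.

\paragraph{Construction}
We turn a program $P$ into a two-player game $\G_P$ with the gadget of~\cite{CDJOT22}. Locations belong to Player~1, and those without an outgoing transition lead to a fresh sink. Each transition is split by a new state. For an update $w$, this state belongs to Player~1 and its outgoing edge costs $w$. For a guard $c_j\le g$, it belongs to Player~2 and has a second edge, which subtracts $g+1$ from resource $j$ and leads to a sink $\lab{caught}$. We set $\Obj=\Obj_1=\Box\Diamond f$ and $\Obj_2=\Box\Diamond\,\lab{caught}$.

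If the only transition from $f$ is a loop with update zero, then these objectives coincide with the reachability objectives $\Diamond f$ and $\Diamond\,\lab{caught}$.

\begin{lemma}\label{lem:program}
For every $B$, the game $\G_P$ has a solution under $B$ iff $P$ has a run under $B$ that visits $f$ infinitely often.
\end{lemma}

\begin{proof}
\textbf{Left to right.} The outcome is safe and visits $f$ infinitely often, so Player~2 loses. If it crossed a guard $c_j\le g$ with $c_j\ge g+1$, he could safely move to $\lab{caught}$. Hence the outcome describes a run.

\textbf{Right to left.} Let both players follow the run. Player~1 wins. Player~2 can change the outcome only by moving to $\lab{caught}$ at a guard that holds, and this is unsafe.
\end{proof}

\subsection{One reduction for all capacities}

A \emph{two-counter machine} is a nondeterministic finite automaton with counters $x_1,x_2$, initially zero. A transition increments a counter, decrements a positive counter, or tests that a counter is zero. Whether a location can be reached is $\Sigma^0_1$-complete~\cite{Min67}. Whether some run visits it infinitely often is $\Sigma^1_1$-hard~\cite{AH94}.

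\paragraph{Construction}
We use two resources, and write $\beta=\min(B_1,B_2)$. For constants $a,a'\ge1$ and $r,r'\ge0$, the fragment $[at+r\mapsto a't+r']$ is the following program.
\begin{enumerate}
\item Repeat any number of times: subtract $a$ from $c_1$ and add $a'$ to $c_2$.
\item Subtract $r$ from $c_1$, add $r'$ to $c_2$, and cross the guard $c_1\le0$.
\item Repeat any number of times: subtract $1$ from $c_2$ and add $1$ to $c_1$.
\item Cross the guard $c_2\le0$.
\end{enumerate}
All updates are split into unit steps. From levels $(z,0)$, the fragment can be completed iff $z=at+r$ for some $t\in\N$. In that case the levels after step~2 are $(0,\min(a't+r',B_2))$, and the final levels are
\[
(\min(a't+r',\beta),\,0).
\]

The fragment $\lab{Check}$ chooses $r\in\{0,1\}$ and executes
\[
[2t+r\mapsto 2t+r+1]\quad\text{and then}\quad[2t+r+1\mapsto 2t+r].
\]
Suppose it starts from $(z,0)$ with $z\le\beta$. The first half forces $r\equiv z\pmod 2$. If $z<\beta$, the first half yields $z+1$ and the second restores $z$. If $z=\beta$, the first half yields $z$, which has the wrong parity for the second. So $\lab{Check}$ can be completed iff $z<\beta$, and it then leaves the levels unchanged.

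Given a two-counter machine $M$, the program $P_M$ stores the counters as $z=2^{x_1}3^{x_2}$, following Minsky. It begins with $[t\mapsto t+1]$ and $\lab{Check}$. It then follows the graph of $M$, with transitions replaced as follows, where $p=2$ for $x_1$ and $p=3$ for $x_2$:
\begin{itemize}
\item an increment becomes $[t\mapsto pt]$ followed by $\lab{Check}$;
\item a decrement becomes $[pt\mapsto t]$;
\item a zero test becomes a choice of $r\in\{1,\dots,p-1\}$ followed by $[pt+r\mapsto pt+r]$.
\end{itemize}

\begin{proposition}\label{prop:robust}
Let $f$ be a location of $M$ and let $B\in(\N\cup\{\infty\})^2$. The game $\G_{P_M}$ has a solution under $B$ iff $M$ has a run that visits $f$ infinitely often and satisfies $2^{x_1}3^{x_2}<\beta$ throughout.
\end{proposition}

\begin{proof}
The initial part of $P_M$ can be completed iff $1<\beta$, and it then yields $(1,0)$. Consider levels $(z,0)$ with $z=2^{x_1}3^{x_2}<\beta$. The code for a decrement or a zero test can be completed iff the transition is enabled in $M$. It yields the correct encoding, which is at most $z$. The code for an increment first yields $\min(pz,\beta)$. It passes $\lab{Check}$ iff $pz<\beta$, and the encoding is then correct.

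By induction, the runs of $P_M$ that visit $f$ infinitely often correspond to the runs of $M$ in the statement. We conclude by Lemma~\ref{lem:program}.
\end{proof}

Suppose that $f$ is a halting location, to which we attach an idle loop. If $M$ can reach $f$, then every $B$ whose two components are large enough, finite or not, is suitable. Otherwise no $B$ is suitable. For arbitrary $f$ and $B=(\infty,\infty)$, the proposition is a reduction from the recurrence problem. We obtain the following.

\begin{theorem}\label{thm:undec}
If $u+k\ge2$, then $\CS(u,k)$ is $\Sigma^0_1$-hard for reachability objectives and for B\"uchi objectives. If $u\ge2$, it is $\Sigma^1_1$-hard for B\"uchi objectives. Two players, two resources with nonzero costs, and costs in $\{-1,0,1\}$ suffice.
\end{theorem}

\section{One infinite or unknown capacity and decidability}\label{sec:dec}

We treat the three kinds of objectives together. Let $\ell$ be the input size for reachability and parity objectives, and $2$ raised to the input size for LTL. A quantity is \emph{moderate} if it is at most $2^{\ell^{O(1)}}$. Moderate time thus means $\EXP$ in the first two cases and $\EEXP$ in the third.

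\subsection{Unfolding and outcomes of solutions}

Each objective is recognized by a deterministic parity automaton of moderate size with $\ell^{O(1)}$ priorities, computable in moderate time. For reachability, the automaton records whether the target has been visited. For LTL, one determinizes the usual B\"uchi automaton~\cite{Pit07}.

We adapt the unfolding of~\cite{CDJOT22}. A state of the game $\uG$ records a state of the original game $\G$, the levels of the resources with given capacities, and the states of the $n+1$ automata. The other resources keep their costs. An edge that would make a recorded level negative is replaced by an edge of cost zero to a sink $\bot$. The loop on $\bot$ costs $-1$ on every remaining resource. If no resource remains, we add an unbounded one that only this loop uses.

Histories of $\G$ along which the recorded levels stay nonnegative correspond one to one to histories of $\uG$ that avoid $\bot$. This correspondence preserves owners, safe plays, and the objectives that safe plays satisfy. In both games, all other histories extend only to unsafe plays, and the definition of a solution does not distinguish between unsafe plays. So for all values of the remaining capacities, $\G$ has a solution iff $\uG$ has one. The game $\uG$ has moderate size and parity objectives.

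A \emph{configuration} of $\uG$ under $B$ is a pair $(v,c)$ of a state and a vector of levels with $0\le c\le B$. Let $\Win_i^B$ be the set of configurations from which Player~$i$ can force, against all other players, a safe play that satisfies his parity objective. The next lemma is the usual punishment argument; see~\cite{Umm08,CFGR16,CDOT21}.

\begin{lemma}\label{lem:outcome}
A safe play of $\uG$ in $\Obj$ is the outcome of a solution under $B$ iff, for every $i$, it belongs to $\Obj_i$ or never visits $\Win_i^B$.
\end{lemma}

\begin{proof}
\textbf{Left to right.} If the outcome visits $\Win_i^B$, Player~$i$ can switch to a winning strategy there. Parity objectives ignore prefixes, so he obtains a safe play in $\Obj_i$. The outcome must therefore be in $\Obj_i$.

\textbf{Right to left.} Let everyone follow the play. Suppose that a Player~$i$ who loses on it is the first to leave it. He does so at one of his own configurations outside $\Win_i^B$, so his move is unsafe or leads to a configuration outside $\Win_i^B$. Parity games on countable graphs are determined~\cite{Zie98}. Hence in the second case the others have a joint strategy that denies him a safe play in $\Obj_i$, and we let them follow it. This profile is a solution.
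\end{proof}

\subsection{A counter system that does not depend on the capacity}

Assume now that $\uG$ has one resource. Let $N$ be its number of states, $p$ a bound on the number of priorities of each objective, and $W\ge1$ a bound on the absolute values of its costs. Put $K=N^2pW^2$, which is moderate.

As in~\cite{CDOT21}, we analyse deviations with energy parity games. Chatterjee and Doyen~\cite[Lemma~5]{CD12} prove the following for infinite capacity. If a player wins from a state with some initial level, then he wins from it, with initial level $(N-1)W$, by a strategy with at most $NpW$ memory states.

\begin{lemma}\label{lem:threshold}
Let $K\le B\le\infty$. A configuration $(v,c)$ belongs to $\Win_i^B$ iff $(v,\min(c,K))\in\Win_i^K$.
\end{lemma}

\begin{proof}
Along a fixed path, levels are monotone in the initial level and in the capacity. This proves the implication from right to left.

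Conversely, let $\sigma$ win from $(v,c)$ under $B$, and hence under $\infty$. Under capacity $K$, from $(v,\min(c,K))$, follow $\sigma$ until the level equals $K$, which may happen at once. Until then the levels are the same as under $\infty$. So if this never happens, Player~$i$ wins.

Otherwise the current state is winning under $\infty$ for some level, and he switches to the finite-memory strategy above. The product of the arena with this strategy has at most $N^2pW$ vertices and no reachable cycle of negative cost. By removing cycles, we see that every segment of a compatible play costs at least $-K$. From now on, the level is $K$ plus the cost of the segment since it last equalled $K$. The play is therefore safe, and it satisfies the parity objective.
\end{proof}

Each $\Win_i^K$ is the winning region of a parity game with $N(K+1)+1$ vertices, one of which is a losing sink for depletion. It can be computed in time $(2NK)^{O(p)}$~\cite{Zie98}, which is moderate.

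A \emph{counter system} is a nondeterministic finite automaton with a set $F$ of accepting states and one counter. It is run with a \emph{bound} $b\in\N\cup\{\infty\}$. The counter starts at $0$ and must stay between $0$ and $b$. A transition changes it by $-1$, $0$ or $1$, and may depend on whether it equals $0$ and on whether it equals $b$. The system \emph{accepts $b$} if some run visits $F$ infinitely often.

\begin{proposition}\label{prop:system}
One can build in moderate time a counter system that, for every $B$ with $K\le B\le\infty$, accepts $B-K$ iff $B$ is suitable.
\end{proposition}

\begin{proof}
The system guesses a set $L$ of players, and then a play of $\uG$, edge by edge. It represents the level $c$ by keeping $\min(c,K)$ in its state and $\max(c-K,0)$ in its counter. A cost $w$ is applied in $|w|$ unit steps. A step up raises the value in the state if that value is below $K$. Otherwise it raises the counter, unless the counter equals the bound, in which case it does nothing. A step down lowers the counter if it is positive, otherwise lowers the value in the state, and blocks if both are zero.

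Initially and after each edge, the system blocks if $(v,\min(c,K))\in\Win_i^K$ for some $i\in L$. It also checks $\Obj$ and every $\Obj_i$ with $i\notin L$. For each of these objectives it guesses an even priority. It guesses a moment after which no smaller priorities occur, and checks in round robin that the guessed ones recur. This multiplies the number of states by $O(n\,p^{n+1})$, so the size is moderate. Correctness follows from Lemmas~\ref{lem:outcome} and~\ref{lem:threshold}.
\end{proof}

With a finite bound, a counter system is a two-way automaton on a unary word. We analyse it with the crossing summaries of Shepherdson~\cite{She59}.

\begin{lemma}\label{lem:summary}
For a counter system with $m$ states, acceptance of $b\in\N$ can be decided in time polynomial in $m$ and the number of digits of $b$. The set of accepted $b\in\N$ is ultimately periodic, with threshold and period $2^{O(m^2)}$.
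\end{lemma}

\begin{proof}
The bounds $0$ and $1$ are checked directly, so let $b\ge2$. Consider an interval of $j\ge1$ consecutive counter values that contains neither $0$ nor $b$. An \emph{entry} is a state together with the lower or the upper end of the interval. An \emph{exit} is a state together with the value just below or just above the interval. The \emph{summary} $S_j$ records:
\begin{itemize}
\item for each entry and exit, whether a path that stays inside until its last step joins them, and whether some such path visits $F$ inside;
\item for each entry, whether some infinite path from it stays inside and visits $F$ infinitely often.
\end{itemize}
The summary depends only on $j$, and there are $2^{O(m^2)}$ possible summaries.

We can compute $S_{j+j'}$ from $S_j$ and $S_{j'}$ in polynomial time. Place the two intervals side by side, and identify each exit that leads into the other interval with the corresponding entry. Draw an edge for each recorded path, and mark it if the path can visit $F$. Finite paths through the union are then found by reachability in this graph. An accepting infinite path in the union either eventually stays in one interval or changes interval infinitely often. So one exists iff the graph allows us to reach an entry that has such a path within its own interval, or a cycle with a marked edge.

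In the same way, acceptance of $b$ is computed from $S_{b-1}$ and the transitions enabled at $0$ and at $b$, which do not depend on $b$. Repeated doubling yields $S_{b-1}$ with $O(\log b)$ compositions. Finally, $S_{j+1}$ is a function of $S_j$, so periodicity follows from the pigeonhole principle.
\end{proof}

\begin{theorem}\label{thm:upper}
For LTL objectives, $\CS(0,0)$ and $\CS(1,0)$ are in $\EEXP$, and $\CS(0,1)$ is in $\NEEXP$. In an instance of $\CS(0,1)$, the set of suitable values is ultimately periodic, with at most triply exponential threshold and period. For reachability and parity objectives, all these bounds are one exponential lower.
\end{theorem}

\begin{proof}
For $\CS(0,0)$ and $\CS(1,0)$, the game $\uG$ has one unbounded resource. With bound $\infty$, the system of Proposition~\ref{prop:system} is a B\"uchi pushdown system. Emptiness of these is decidable in polynomial time~\cite{BEM97}, so the total time is moderate.

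For $\CS(0,1)$, a value $B<K$ is tested in moderate time by unfolding the last resource as well and applying the previous case. A value $B\ge K$ is tested with Proposition~\ref{prop:system} and Lemma~\ref{lem:summary}. They also show that the suitable values form an ultimately periodic set whose threshold and period have a moderate number of digits. If there is a suitable value, there is one below the sum of the threshold and the period. We guess it in binary and test it in moderate time.
\end{proof}

\subsection{Upper bounds in the undecidable cases}

Abdulla, Mayr, Sangnier and Sproston~\cite{AMSS13} prove that the winner of a multi-dimensional energy parity game with given initial levels is computable. So membership in $\Win_i^B$ is decidable when all resources of $\uG$ are unbounded.

\begin{proposition}\label{prop:degree}
The problem $\CS(u,k)$ is in $\Sigma^1_1$. It is in $\Sigma^0_1$ if $u\le1$, and also for all $u$ in the case of reachability objectives.
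\end{proposition}

\begin{proof}
Both classes are closed under existential quantification over $\N$, so we may assume $k=0$. The case $u\le1$ follows from Theorem~\ref{thm:upper}. In general, Lemma~\ref{lem:outcome} asks for a play with an arithmetical property, which is a $\Sigma^1_1$ condition.

For reachability objectives, we claim that a solution exists iff $\uG$ has a history $h$ such that:
\begin{enumerate}
\item $h$ visits the global target and extends to a safe play;
\item $h$ avoids $\Win_i^B$ for every $i$ in the set $L$ of players whose target it does not visit.
\end{enumerate}
Both conditions are decidable, since the existence of a safe extension is a one-player energy game. So the claim proves the proposition.

Given a solution, a long enough prefix of its outcome is such a history, by Lemma~\ref{lem:outcome}. Conversely, follow a safe extension of $h$ until it enters $\Win_i^B$ for some $i\in L$, or forever if it never does. From then on, each player of $L$ follows a winning strategy from the first time the play enters his winning region, and all other moves are arbitrary. The first of these strategies keeps the play safe. Every player of $L$ whose region is entered wins. So Lemma~\ref{lem:outcome} yields a solution.
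\end{proof}

\section{Hardness of choosing a capacity}\label{sec:hard}

We show that a machine with little memory can read a long certificate from the capacity of a resource. We then simulate such machines by games.

\subsection{Capacity machines}

A \emph{capacity machine} is a nondeterministic one-tape Turing machine equipped with one resource of capacity $B\in\N$, initially at level $0$. Each transition carries an \emph{operation}, which is an update in $\{-1,0,1\}$ or the guard $c\le0$. Operations act as in programs. The initial state is not accepting.

\paragraph{Reading a residue}
Suppose that the level is $0$ and that a number $q\ge1$ is written in binary on the tape. The machine can proceed as follows.
\begin{enumerate}
\item Add $1$ some number $e$ of times, remembering only $e\bmod2$.
\item Subtract $1$ some number $e'$ of times, remembering only $e'\bmod 2q$, and cross the guard $c\le0$.
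\item Block if $e\equiv e'\pmod2$. Otherwise return $e'\bmod q$.
\end{enumerate}
Step~2 forces $e'=\min(e,B)$. If step~3 does not block, then $e'\ne e$, and hence $e'=B$. So every completed execution returns $B\bmod q$ and restores level $0$. The choice $e=B+1$ gives a completed execution. The space used is $O(\log(2q))$.

\begin{lemma}\label{lem:machine}
For every language $\mathcal{L}$ in $\NEXP$ (resp.\ $\NEEXP$), there is a capacity machine that uses polynomial (resp.\ exponential) space and accepts $x$ under some $B\in\N$ iff $x\in\mathcal{L}$. There is another, with the same space bound, that accepts $x$ under every $B\in\N$ iff $x\notin\mathcal{L}$.
\end{lemma}

\begin{proof}
Let $\mathcal{L}$ be accepted by a one-tape nondeterministic machine in time $T=2^{r(|x|)}$ (resp.\ $T=2^{2^{r(|x|)}}$), where $r$ is a polynomial. The table of a computation is a bit string $y_1\dots y_J$ with $J=O(T^2)$. A deterministic verifier that can ask for any bit $y_j$ decides in space $O(|x|+\log T)$ whether $y$ is an accepting table for $x$. It inspects the first row, the last row, and all windows of constant size.

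Our machine runs this verifier, answering $y_j=1$ iff the $j$-th prime $q_j$ divides $B$. Since $q_j$ is polynomially bounded in $j$, it can be found by trial division in space $O(\log T)$. The residue is then read as above. Thus the machine accepts under $B$ iff the string defined by $B$ is an accepting table. Every string $y$ is defined by some capacity, namely $\prod_{y_j=1}q_j$. For the second machine, negate the verdict of the verifier.
\end{proof}

\subsection{LTL objectives}

Fix a capacity machine $M$. Given an input $x$ and a number $m\ge1$ in unary with $2^m>|x|$, we build in polynomial time a game $\G_{x,m}$ with two players, one resource, and costs in $\{-1,0,1\}$. Player~1 writes a computation on a tape of length $2^m$, and Player~2 wins by exposing an error. Cells are identified by binary addresses, as is classical in lower bounds for temporal logics~\cite{VS85}.

\paragraph{Scripts}
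Configurations of $M$ are words over an alphabet $\Delta$ of tape symbols and pairs of a state and a tape symbol. A \emph{row} for a transition $\delta$ is a word over $\Delta\times\Delta$ whose first components form a configuration and whose second components form its successor by $\delta$. A \emph{script} is a word $r_1o_1\cdots r_to_t$ in which each $r_j$ is a row for a transition with operation $o_j$, the row $r_1$ starts from the initial configuration on $x$ padded with blanks, and $r_t$ leads to an accepting configuration.

No condition links different rows, so scripts are recognized by a nondeterministic finite automaton of size polynomial in $|x|$. A script is \emph{consistent} if all its rows have length $2^m$, and the second components of each row but the last are the first components of the next. The machine accepts $x$ under $B$ on a tape of length $2^m$ iff the operations of some consistent script can be executed under $B$.

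\paragraph{Construction}
The states of the script automaton belong to Player~1. Its final states have an edge to a sink $\lab{acc}$, and its other dead ends lead to a fresh sink. A transition that reads an operation is treated as in $\G_P$, and its middle state is labelled $\lab{op}$. A transition that reads $(a,a')$ is replaced by a \emph{block}, which consists of, in order:
\begin{itemize}
\item a state labelled $\#$;
\item $m$ layers of two states, one of which is labelled $\lab{one}$, through which Player~1 spells an address;
\item a state labelled $\lab{old}_a$ and $\lab{new}_{a'}$;
\item a state of Player~2, with edges to the target of the transition and to a sink $\lab{stop}$.
\end{itemize}
All states of a block except the last belong to Player~1.

Write $\lab{bit}_j=\X^j\lab{one}$ for $1\le j\le m$, and $\lab{next}(\psi)=\X(\neg\#\U(\#\wedge\psi))$. The objective $\Obj=\Obj_1$ is the conjunction of $\Diamond\,\lab{acc}$ and
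\begin{align*}
&\neg\#\U\Big(\#\wedge\bigwedge_j\neg\lab{bit}_j\Big),\\
&\Box\Big(\big(\#\wedge\lab{next}(\lab{True})\big)\to\bigwedge_j\Big(\lab{next}(\lab{bit}_j)\leftrightarrow\big(\lab{bit}_j\oplus\bigwedge_{i<j}\lab{bit}_i\big)\Big)\Big),\\
&\Box\Big(\#\to\Big(\big(\bigwedge_j\lab{bit}_j\big)\leftrightarrow\X(\neg\#\U\lab{op})\Big)\Big),
\end{align*}
where $\oplus$ is exclusive or. These formulas say that addresses start at $0$, that they increase by one modulo $2^m$, and that rows end exactly at address $2^m-1$.

For Player~2 we define
\begin{align*}
\lab{last}&=\#\wedge\X^{m+3}\lab{stop},\\
\lab{same}&=\#\wedge\bigwedge_j\big(\lab{bit}_j\leftrightarrow\Diamond(\lab{last}\wedge\lab{bit}_j)\big),\\
\lab{above}&=\lab{same}\wedge\X(\neg\lab{same}\U\lab{last}),\\
\lab{error}&=\Diamond\Big(\lab{above}\wedge\bigvee_{a\ne a'}\big(\X^{m+1}\lab{new}_a\wedge\Diamond(\lab{last}\wedge\X^{m+1}\lab{old}_{a'})\big)\Big),
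\end{align*}
and set $\Obj_2=\lab{error}\vee\Diamond\,\lab{caught}$.

On a play that avoids $\lab{stop}$, the formula $\lab{last}$ never holds, so $\lab{error}$ is false. Now consider a play that follows a play of $\Obj$ and then moves to $\lab{stop}$. Here $\lab{last}$ holds exactly at the start of the last block, and $\lab{same}$ holds at the starts of the blocks with the same address. So $\lab{above}$ holds exactly at the block with that address in the preceding row, if there is a preceding row. Hence $\lab{error}$ holds iff that block exists and its second component differs from the first component of the last block.

\begin{proposition}\label{prop:ltl}
For every $B\in\N$, the game $\G_{x,m}$ has a solution under $B$ iff $M$ accepts $x$ under $B$ on a tape of length $2^m$.
\end{proposition}

\begin{proof}
\textbf{Left to right.} The outcome reaches $\lab{acc}$, so Player~2 loses. It spells a script whose rows have length $2^m$. If two consecutive rows disagreed at some address, Player~2 could move to $\lab{stop}$ after the later block and obtain a safe play satisfying $\lab{error}$. If a guard were crossed at a positive level, he could safely move to $\lab{caught}$. So the script is consistent and its guards hold. Since the outcome is safe, its operations can be executed.

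\textbf{Right to left.} Player~1 spells an accepting computation with correct addresses, and Player~2 always lets him continue. The outcome is safe and satisfies $\Obj=\Obj_1$. Player~2 can change it only by moving to $\lab{caught}$, which is unsafe, or to $\lab{stop}$, which does not satisfy $\Obj_2$ because the script is consistent.
\end{proof}

\subsection{Reachability and parity objectives}

All targets below, once reached, are visited infinitely often. The games can therefore be read with reachability objectives or with B\"uchi objectives.

\begin{proposition}\label{prop:reach}
Fix a capacity machine $M$ that uses polynomial space. From $x$ one can build in polynomial time a two-player game with three resources, the last two with given capacities, in which a value $B\in\N$ of the first capacity is suitable iff $M$ accepts $x$ under $B$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:program}, it suffices to build a program. Encode the tape by $m$ bits, with $m$ polynomial in $|x|$. Resources $2$ and $3$ have capacity $2^m$. The level $c_2<2^m$ holds the tape, and $c_3=0$ between steps. A first update loads the initial tape.

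A \emph{rotation} that reads the bit $e$ and writes the bit $e'$ subtracts $e2^{m-1}$ from $c_2$, crosses the guard $c_2\le2^{m-1}-1$, and executes $[t\mapsto2t+e']$ on resources $2$ and $3$. It can be completed iff $e$ is the leading bit of $c_2$. It then removes this bit and appends $e'$, and no overflow occurs.

Locations record the state and the head position of $M$. To simulate a step, the program chooses a transition and applies its operation to resource~$1$. It then performs $m$ rotations, which check and overwrite the bits of the scanned cell and copy the other bits. Accepting states lead to a location $f$ with an idle loop. The program has polynomial size, and it can reach $f$ iff $M$ accepts.
\end{proof}

The remaining lower bound is a standard use of countdown games; compare~\cite{FJLS11}. A \emph{countdown game} is a finite graph with positive integer durations on its edges, an initial vertex, and a budget $C$, with all numbers in binary. In each round, the first player picks the duration of some outgoing edge, not exceeding the remaining budget. The opponent picks an outgoing edge with this duration, which is deducted from the budget. Deciding whether the first player can force the budget to reach $0$ is $\EXP$-complete~\cite{JLS08}.

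\begin{proposition}\label{prop:countdown}
The problem $\CS(0,0)$ is $\EXP$-hard for reachability and B\"uchi objectives, with two players and two resources.
\end{proposition}

\begin{proof}
Both capacities are $C$. Player~2 first moves either to a sink, which is the target of Player~1 and of the system, or into the countdown game at cost $(C,0)$. There he picks durations $e$ at cost $(-e,e)$, and Player~1 picks edges. From every vertex Player~2 can move to his own target sink at cost $(0,-C)$.

With remaining budget $c$, the levels are $(c,C-c)$. So this last move is safe iff $c=0$. By determinacy, there is a solution iff Player~2 loses the countdown game, and $\EXP$ is closed under complement.
\end{proof}

We can now assemble the classification.

\begin{theorem}\label{thm:main}
For all $u,k\in\N$ and for reachability, parity and LTL objectives, $\CS(u,k)$ is complete for the class shown in Table~\ref{tab:main}. For LTL, $\CS(0,1)$ is $\NEEXP$-hard already with two players, one resource, and costs in $\{-1,0,1\}$.
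\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} and Proposition~\ref{prop:degree}. The lower bounds of the first row are Proposition~\ref{prop:countdown} and, for LTL, the $\EEXP$-hardness of $\CS(0,0)$~\cite{CDJOT22}. Those of the second row follow from Lemma~\ref{lem:machine} with Propositions~\ref{prop:ltl} and~\ref{prop:reach}. Those of the last two rows are Theorem~\ref{thm:undec}.
\end{proof}

\begin{corollary}
Consider instances of $\CS(0,1)$ with LTL objectives.
\begin{enumerate}
\item There are positive instances of size polynomial in $s$ whose least suitable capacity is at least $2^{2^{2^s}}$.
\item Deciding whether every finite capacity is suitable is co-$\NEEXP$-complete.
\end{enumerate}
For reachability and parity objectives, the same holds with $2^{2^s}$ and co-$\NEXP$.
\end{corollary}

\begin{proof}
For the first item, let $J=2^{2^s}$ for LTL and $J=2^s$ otherwise. On input $1^s$, a capacity machine checks that $B\ge1$ by adding and subtracting $1$. It then checks in space $O(\log J)$ that the first $J$ primes divide $B$. The least accepted $B$ is their product, which is at least $2^J$. Apply Proposition~\ref{prop:ltl} or~\ref{prop:reach}.

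For the second item, hardness follows from the second machine of Lemma~\ref{lem:machine}. For membership, if some value is unsuitable, then so is one below the sum of the threshold and the period. It can be guessed and tested as in Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}

Careful rational synthesis is decidable when at most one capacity is not given, and undecidable otherwise. When any number of given capacities is allowed, one infinite capacity does not change the complexity class. One unknown capacity raises it from a deterministic class to the corresponding nondeterministic one. For a designer, this means that finite storage guarantees decidability only when all sizes but one are fixed in advance, and that enlarging a store can destroy every solution.

Two questions are not settled here. For reachability and parity objectives, our $\NEXP$ lower bound uses two resources with given capacities besides the unknown one, and we do not know the exact complexity with fewer. We have also kept the costs fixed, whereas~\cite{CDJOT22} suggests leaving these unspecified as well. That problem is close to reachability in parametric timed automata with two clocks, which Tan and Wang~\cite{TW26} recently proved undecidable in discrete time.

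\begin{thebibliography}{99}\small
\bibitem{AMSS13} P.~A. Abdulla, R.~Mayr, A.~Sangnier, J.~Sproston. Solving parity games on integer vectors. CONCUR 2013. arXiv:1306.2806.
\bibitem{AH94} R.~Alur, T.~A. Henzinger. A really temporal logic. \emph{J. ACM} 41(1), 1994.
\bibitem{BEM97} A.~Bouajjani, J.~Esparza, O.~Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR 1997.
\bibitem{BFLMS08} P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey, J.~Srba. Infinite runs in weighted timed automata with energy constraints. FORMATS 2008.
\bibitem{BRB23} L.~Brice, J.-F. Raskin, M.~van den Bogaard. Rational verification and checking for Nash and subgame-perfect equilibria in graph games. arXiv:2301.12913, 2023.
\bibitem{BO17} D.~Bundala, J.~Ouaknine. On parametric timed automata and one-counter machines. \emph{Inf. Comput.} 253, 2017.
\bibitem{CD12} K.~Chatterjee, L.~Doyen. Energy parity games. \emph{Theor. Comput. Sci.} 458, 2012. Numbering as in arXiv:1001.5183.
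\bibitem{CDJOT22} R.~Condurache, C.~Dima, M.~Jitaru, Y.~Oualhadj, N.~Troquard. Careful autonomous agents in environments with multiple common resources. AREA 2022, EPTCS 362. arXiv:2207.09707.
\bibitem{CDOT21} R.~Condurache, C.~Dima, Y.~Oualhadj, N.~Troquard. Rational synthesis in the commons with careless and careful agents. AAMAS 2021.
\bibitem{CDOT23} R.~Condurache, C.~Dima, Y.~Oualhadj, N.~Troquard. Synthesis of resource-aware controllers against rational agents. AAMAS 2023.
\bibitem{CFGR16} R.~Condurache, E.~Filiot, R.~Gentilini, J.-F. Raskin. The complexity of rational synthesis. ICALP 2016.
\bibitem{FJLS11} U.~Fahrenberg, L.~Juhl, K.~G. Larsen, J.~Srba. Energy games in multiweighted automata. ICTAC 2011.
\bibitem{FKL10} D.~Fisman, O.~Kupferman, Y.~Lustig. Rational synthesis. TACAS 2010.
\bibitem{GHOW10} S.~G\"oller, C.~Haase, J.~Ouaknine, J.~Worrell. Model checking succinct and parametric one-counter automata. ICALP 2010.
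\bibitem{JLR13} L.~Juhl, K.~G. Larsen, J.-F. Raskin. Optimal bounds for multiweighted and parametrised energy games. In \emph{Theories of Programming and Formal Methods}, LNCS 8051, 2013.
\bibitem{JLS08} M.~Jurdzi\'nski, F.~Laroussinie, J.~Sproston. Model checking probabilistic timed automata with one or two clocks. \emph{Log. Methods Comput. Sci.} 4(3), 2008.
\bibitem{Min67} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Log. Methods Comput. Sci.} 3(3), 2007.
\bibitem{She59} J.~C. Shepherdson. The reduction of two-way automata to one-way automata. \emph{IBM J. Res. Dev.} 3(2), 1959.
\bibitem{SM73} L.~J. Stockmeyer, A.~R. Meyer. Word problems requiring exponential time. STOC 1973.
\bibitem{TW26} H.~Tan, X.~Wang. Discrete-time reachability in parametric timed automata is undecidable with two clocks and two parameters. arXiv:2612.39773, 2026.
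\bibitem{Umm08} M.~Ummels. The complexity of Nash equilibria in infinite multiplayer games. FoSSaCS 2008.
\bibitem{VS85} M.~Y. Vardi, L.~J. Stockmeyer. Improved upper and lower bounds for modal logics of programs. STOC 1985.
\bibitem{Zie98} W.~Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theor. Comput. Sci.} 200, 1998.
\end{thebibliography}

\end{document}
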